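\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hy}{\hat y}
\newcommand{\hv}{\hat v}
\newcommand{\tv}{\tilde v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Tight Complexity of Stochastic Bilevel Optimization with Approximate Implicit Differentiation: Inner SGD Loops Do Not Help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard stochastic bilevel methods follow the lower-level solution by stochastic gradient descent (SGD) and differentiate at the resulting iterate. We determine the complexity of this whole family up to logarithmic factors. Let $\kappa$ be the lower-level condition number and $\sigma$ the noise level. First, Single-loop Stochastic Approximate Implicit Differentiation (SSAID), unmodified and with batch size one, reaches $\EE\norm{\nabla\Phi(x)}^2\le\epsilon$ in $\cO(\kappa^4\epsilon^{-1}+\sigma^2\kappa^9\epsilon^{-2})$ oracle calls. The previous bound was $\cO(\kappa^{14}\epsilon^{-2})$. Our main result is the converse. Once $\kappa$ exceeds a polylogarithm of $1/\epsilon$, every randomized method whose lower iterates are produced by SGD needs $\tilde\Omega(\sigma^2\kappa^9\epsilon^{-2})$ samples. This holds for arbitrary inner loops, batch sizes, adaptive step sizes and upper-level updates, even if exact derivatives of all orders at the iterates are free. Hence SSAID is near-optimal in a class containing BSA, TTSA, stocBiO, AmIGO and SOBA. The obstruction is the lower-level SGD step: replacing it gives a polynomially faster single-loop method that still uses each sample once.
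\end{abstract}

\section{Introduction}

Hyperparameter selection and meta-learning are commonly posed as bilevel optimization (BLO). We study the stochastic problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^m}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^n}g(x,y),
\end{equation}
where $f=\EE_\xi F(\cdot;\xi)$ may be nonconvex and $g=\EE_\zeta G(\cdot;\zeta)$ is strongly convex in $y$ with condition number $\kappa$. The hypergradient is
\[
\nabla\Phi(x)=\bigl(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\bigr)(x,y^*(x)).
\]
\emph{Approximate Implicit Differentiation} (AID) evaluates this formula at an SGD iterate in place of $y^*(x)$ and solves the linear system inexactly.

AID methods differ in how much work they do between two updates of $x$. The multi-loop methods stocBiO \cite{ji21} and AmIGO \cite{arbel} find a point with $\norm{\nabla\Phi}^2\le\epsilon$ in $\tilde\cO(\kappa^9\epsilon^{-2})$ oracle calls. SSAID takes one step on each variable per iteration, and Zhou, Luo, Dai and Ye \cite{zhou} give the bound $\cO(\kappa^{14}\epsilon^{-2})$ for it. The lower bound of \cite{cjz} for Hessian-vector methods is $\Omega(\kappa^4\epsilon^{-2})$. These results do not say whether the large exponents belong to the algorithms or to their analyses. \textbf{What is the true exponent of $\kappa$ for stochastic AID, and can any choice of loops change it?}

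\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A sharp bound for SSAID.} Its complexity is $\cO(\kappa^4\epsilon^{-1}+\sigma^2\kappa^9\epsilon^{-2})$ (Theorem~\ref{thm:upper}). No mini-batch, projection, initial lower-level solve or stability hypothesis is needed.
\item \textbf{A matching lower bound for the whole family.} Every method that moves $y$ by SGD needs $\tilde\Omega(\sigma^2\kappa^9\epsilon^{-2})$ lower-level samples, however it treats $x$ and the linear system (Theorem~\ref{thm:lower}). With bounded step sizes it also needs $\tilde\Omega(\kappa^4\epsilon^{-1})$ steps, even without noise. This is the main result.
\item \textbf{The source of the barrier.} With a different lower-level update, $\cO(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$ calls to the same oracles suffice (Theorem~\ref{thm:beyond}).
\end{itemize}

\section{Related Work}

Finite-time bounds for stochastic AID begin with BSA \cite{gw} and TTSA \cite{hong}, and warm starts led to \cite{ji21,arbel}. The single-loop method SOBA \cite{soba} was first analyzed under extra smoothness. That assumption was removed by adding momentum (MA-SOBA \cite{masoba}), and then for SOBA itself in \cite{huang}. Ying, Wu and Liao \cite{ying} obtain $\kappa^{10}\epsilon^{-2}$ for a large-batch variant of SOBA after an initial lower-level solve. They also obtain a factor $\kappa^4$ for finite sums, and $\kappa^7\epsilon^{-3/2}$ when samples are reused for variance reduction. For noiseless single-loop AID, the bound $\kappa^6\epsilon^{-1}$ of \cite{ji22} was improved to $\kappa^5\epsilon^{-1}$ in \cite{zhou2}.

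Apart from \cite{cjz}, recent stochastic lower bounds concern oracles that return only gradients \cite{kwon,gu,pan,zhang}. The noise term in that model is $\tilde\Theta(\kappa^{11}\epsilon^{-3})$ \cite{pan,zhang}. It comes from hiding second derivatives, so it does not apply to AID.

\paragraph{Comparison with Our Result.}
We know of no earlier lower bound that matches the dependence on $\kappa$ of a stochastic AID method. Our construction borrows the monotone two-sided chain and the radial penalty from \cite{carmon}, and noise in fresh coordinates from \cite{drori}. A chain is carried by a scalar lower variable in \cite{pan}. The paper \cite{zhang} realizes curvature $\kappa^3$, up to logarithms, by a recursive hierarchy and a partial Legendre transform, and we also use such a transform. Quadratic lower-level blocks delay information by a number of queries in \cite{cjz,zhang}. The new ingredients are a clocked chain whose links widen with age, a gate that hides links from inaccurate lower iterates, and a delay measured in total step size.

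\section{Background and Algorithm}

\textbf{Gradient Estimation.} For $z=(x,y)$ put
\[
\tv(z)=[\nabla_{yy}^2g(z)]^{-1}\nabla_yf(z),\qquad h(z,v)=\nabla_xf(z)-\nabla^2_{xy}g(z)v,\qquad v^*(x)=\tv(x,y^*(x)).
\]
Then $\nabla\Phi(x)=h((x,y^*(x)),v^*(x))$. Algorithm~\ref{alg:ssaid} follows $y^*$ and $v^*$ with one stochastic step each.

\begin{algorithm}[h]
\caption{SSAID \cite{zhou}. Every oracle call uses a fresh independent sample.}\label{alg:ssaid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\alpha,\beta,\eta$; points $x_0$, $\hy_{-1}=y_0$, $\hv_{-1}=v_0$.
\FOR{$k=0,\dots,K-1$}
\STATE $\hy_k=\hy_{k-1}-\alpha\nabla_yG(x_k,\hy_{k-1};\pi_k)$
\STATE $\hv_k=(I-\eta\nabla^2_{yy}G(x_k,\hy_k;\zeta_k'))\hv_{k-1}+\eta\nabla_yF(x_k,\hy_k;\xi_k')$
\STATE $\widehat\nabla\Phi(x_k)=\nabla_xF(x_k,\hy_k;\xi_k)-\nabla^2_{xy}G(x_k,\hy_k;\zeta_k)\hv_k$
\STATE $x_{k+1}=x_k-\beta\widehat\nabla\Phi(x_k)$
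\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The Algorithm Class.} The lower bound restricts only how $y$ moves.

\begin{definition}[SGD-tracking method]\label{def:class}
The method starts at $y_0$. At step $k$ it either restarts, setting $y_{k+1}=y_0$, or chooses $x_k\in\R^m$ and $B_k\ge1$, draws $B_k$ fresh samples, chooses $\alpha_k\in\R$, and sets
\begin{equation}\label{eq:sgd}
y_{k+1}=y_k-\frac{\alpha_k}{B_k}\sum_{j=1}^{B_k}\nabla_yG(x_k,y_k;\zeta_{k,j}).
\end{equation}
It eventually outputs some $\hat x\in\R^m$. Each decision may be any measurable function of a random seed, the samples drawn so far, and the values and derivatives of all the functions $F(\cdot;\xi)$, $G(\cdot;\zeta)$ at all points $(x,y_j)$ with $x\in\R^m$ and $j\le k$.
\end{definition}

Only the samples in \eqref{eq:sgd} will be counted. Inner loops correspond to keeping $x_k$ fixed, and the exact vector $\tv(x,y_k)$ is free. The class contains SSAID, BSA, TTSA, stocBiO, AmIGO, SOBA, MA-SOBA and iterative differentiation through SGD, combined with any optimizer for $x$. It does not allow momentum, averaging, preconditioning or variance reduction in the update of $y$.

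\section{Analysis}

\subsection{Definitions and Assumptions}

A point $x$ is \emph{$\epsilon$-stationary} if $\norm{\nabla\Phi(x)}^2\le\epsilon$. An oracle call is one stochastic gradient, Hessian-vector product or Jacobian-vector product. We use the setting of \cite{zhou}, with the Lipschitz constants and the initial gap set to one. Other fixed values are handled by multiplying $F$ and $G$ by a common constant, which changes $\kappa,\sigma,\epsilon$ by constant factors. The letters $c,C$ denote positive numerical constants, and $\kappa\ge2$.

\begin{assumption}\label{a1}
Every $G(x,\cdot\,;\zeta)$ is $1/\kappa$-strongly convex.
\end{assumption}
\begin{assumption}\label{a2}
For every sample, $F$, $\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are $1$-Lipschitz in $z$.
\end{assumption}
\begin{assumption}\label{a3}
$\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are unbiased with variance at most $\sigma^2$.
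\end{assumption}
\begin{assumption}\label{a4}
$\Phi(x_0)-\inf\Phi\le1$ and $\norm{y_0-y^*(x_0)}\le\kappa$.
\end{assumption}

\subsection{Useful Lemmas}

The first lemma is standard; compare \cite{gw,zhou}. All proofs are in the appendix.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a1}--\ref{a3}, $\norm{\tv}\le\kappa$ and $\norm{\nabla\Phi}\le2\kappa$. If $\norm{v'}\le\kappa$, then
\begin{align}
\norm{\nabla^2_{yy}g(z)\tv(z')-\nabla_yf(z)}&\le2\kappa\norm{z-z'},\label{eq:res}\\
\norm{h(z,v)-h(z',v')}&\le2\kappa\norm{z-z'}+\norm{v-v'}.\label{eq:hlip}
\end{align}
The maps $y^*,\tv,v^*,\nabla\Phi$ are Lipschitz with constants $\kappa,2\kappa^2,4\kappa^3,8\kappa^3$. If $\eta\le1$ and $\norm{v_0}\le\kappa$, then SSAID has $\norm{\hv_k}\le\kappa$ and $\norm{\widehat\nabla\Phi(x_k)}\le2\kappa$.
\end{lemma}

\begin{lemma}\label{lem:rec}
Let $\gamma\in(0,1]$ and suppose $\EE a_{k+1}^2\le\EE((1-\gamma)a_k+\gamma b_k)^2+s^2$ for $0\le k_0\le k<K$. Then $\EE a_{k+1}^2\le(1-\gamma)\EE a_k^2+\gamma\EE b_k^2+s^2$, and
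\[
\sum_{k=k_0}^{K}\EE a_k^2\le\frac{\EE a_{k_0}^2+Ks^2}{\gamma}+\sum_{k=k_0}^{K-1}\EE b_k^2 .
\]
\end{lemma}

\subsection{Convergence Analysis of SSAID}

Comparing $\hv_k$ with $v^*(x_k)$ charges every random fluctuation of $x_k$ as drift. We compare both trackers with their targets at a moving average of $x_k$. MA-SOBA \cite{masoba} builds a related average into the algorithm; here it appears only in the proof. Throughout this subsection, $\norm{v_0}\le\kappa$ and
\begin{equation}\label{eq:steps}
\eta=\alpha\in(0,1],\qquad\beta=c_\beta\alpha/\kappa^4,\qquad\gamma=\alpha/\kappa,\qquad k_0=\lceil\kappa/\gamma\rceil,\qquad 0<c_\beta\le1/16 .
\end{equation}

\begin{lemma}[Cumulative bias]\label{lem:bias}
Suppose Assumptions~\ref{a1}--\ref{a4} hold, and let $h_k=h((x_k,\hy_k),\hv_k)$. For $K>k_0$, with $C$ independent of $c_\beta$,
\[
\sum_{k=k_0}^{K-1}\EE\norm{h_k-\nabla\Phi(x_k)}^2\le C\Bigl(c_\beta^2\sum_{k=k_0}^{K-1}\EE\norm{h_k}^2+\frac{\kappa^3}{\alpha}+K\kappa^5\alpha\sigma^2\Bigr).
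\]
\end{lemma}

\begin{tcolorbox}
\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a1}--\ref{a4} hold, and let $c_\beta$ in \eqref{eq:steps} be a small enough numerical constant. For every $K\ge1$, SSAID satisfies
\[
\frac1K\sum_{k=0}^{K-1}\EE\norm{\nabla\Phi(x_k)}^2\le C\Bigl(\frac{\kappa^4}{\alpha K}+\kappa^5\alpha\sigma^2\Bigr).
\]
With $\alpha=\min\{1,(\sigma^2\kappa K)^{-1/2}\}$, a uniformly chosen iterate is $\epsilon$-stationary in expectation after $\cO(\kappa^4\epsilon^{-1}+\sigma^2\kappa^9\epsilon^{-2})$ oracle calls, for $\epsilon\le1$.
\end{theorem}
\end{tcolorbox}

\subsection{Lower Bound Analysis}

The argument has three parts.
\begin{itemize}
\item \textbf{A long chain.} Stationarity requires finding about $\kappa^3/\epsilon$ hidden coordinates, called \emph{links}. A linear function $t$ of $y$, the \emph{clock}, selects which links can be seen.
\item \textbf{A gate.} New links are visible only if two blocks of $y$ are within about $\sqrt\epsilon/\kappa^2$ of equilibrium. The gate is always open at $y^*(x)$, so it has no effect on $\Phi$.
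\item \textbf{The price of a link.} Advancing the clock from an open gate takes total step size $\tilde\Omega(\kappa)$, however $x$ is chosen. The noise injected by those steps closes the gate unless they use $\tilde\Omega(\sigma^2\kappa^6/\epsilon)$ samples.
\end{itemize}

\subsubsection{Constructing the Instance}

Fix a sample budget $N\ge1$ and a number $\delta>0$ below a small numerical constant. In the end $\delta$ will be of order $\sqrt\epsilon$. Set
\[
r=\delta/\kappa^2,\qquad P=\lceil\kappa^3/\delta^2\rceil,\qquad R=P^2,\qquad d=\lceil\log P\rceil,\qquad\mathcal I=\{-P,\dots,2P\},
\]
and assume $d^4\le\kappa$. Taking $\delta$ small makes $P$ and $d$ as large as we need. The clock is read from the following linear system, which has unit gain at equilibrium and almost no response over short times.

\begin{lemma}[Delay]\label{lem:delay}
Let $\Lambda=\operatorname{diag}(1^4,\dots,d^4)$. There are $\bb,\bc\in\R^d$ of norm at most $25$ with $\bc^\top\Lambda^{-1}\bb=1$ and $\bc^\top\Lambda^j\bb=0$ for $0\le j\le d-2$.
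\end{lemma}

\paragraph{Variables.} Put $\be=\Lambda^{-1}\bb$ and $D=128R^2(N+2)|\mathcal I|$. Write
\[
x=(r/\kappa)(X_0,X_1),\qquad y=r\,(q,u,\nu,w),\qquad t=\bc^\top q,
\]
with $X_0,w\in\R$, $q\in\R^d$, $X_1,u\in\R^{\mathcal I\times\{1,\dots,D\}}$ and $\nu\in\R^{4N^2}$. The initial point is the origin. Draw $J_i$, $i\in\mathcal I$, independently and uniformly from $\{1,\dots,D\}$. Link $i$ is the coordinate $u_i:=u_{(i,J_i)}$. Sums over $i$ range over $\mathcal I$.

\paragraph{Profiles.} Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,-1]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(-1,1)$. Let
\[
\psi(a)=\theta(2a-3),\qquad\chi(a)=1-\psi(|a|),\qquad\ell(a)=(1+a^2)^{1/6},\qquad\ell_i=\ell(t-i).
\]
Thus $\psi$ rises from $0$ to $1$ on $[1,2]$, while $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.

Let $\varsigma(a)=\int_0^a\chi(s/2)\,ds$. Take a smooth $\varphi$ vanishing on $[-1,1]$, with $\varphi''$ compactly supported and $\varphi''\ge4|\varsigma''|$. The function $\Gamma_0(a,p)=\varphi(p)-\varsigma(a)\varsigma(p)$ is convex in $p$, equals $-ap$ on $[-1,1]^2$, and has bounded derivatives of orders one to three. Define $\Gamma(a,p)=\kappa R^2\,\Gamma_0(a/(\kappa R),p/R)$. Then
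\begin{equation}\label{eq:Gamma}
\Gamma=-ap\ \text{ on }[-R,R]^2,\qquad\partial_p^2\Gamma\ge0,\qquad-1\le\partial_a\partial_p\Gamma\le0,\qquad|\partial_p\Gamma|\le CP^3 .
\end{equation}

\paragraph{The chain.} Let $\theta_0=\min_{|a|\le3/4}\theta'(a)$, $c_1=\theta_0/2$ and $c_3=\theta_0c_2/10$, where the small numerical constant $c_2$ is fixed in Appendix~\ref{app:stat}. Define
\begin{gather*}
W_i=\theta(t-i)\,\psi(u_i/\ell_i)-\theta(i-t)\,\psi(-u_i/\ell_i),\\
U_\pm=\sum_i\chi(t-i)\psi(\pm2u_i),\qquad V_\pm=\sum_i\chi(t-i)\theta(\pm u_i/4),\\
S=\bigl(U_++\theta(P+1-t)\bigr)V_+-U_-V_-,\qquad H(t,u)=\sum_iW_i+c_2S,\\
\Pi(X)=c_1\sqrt{P^2+X_0^2}+c_3\sqrt{P^2+\norm{X_1}^2},\qquad\omega(u)=\chi(\norm u/R).
\end{gather*}
The term $W_i$ rewards moving the clock past a link that has been found. It is flat near $u_i=0$, so only $S$ can reveal a link. The widths $\ell_i$ grow with the distance from the clock, which keeps third derivatives of $g$ bounded however long the chain is.

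\paragraph{The two levels.} Links near the clock go to the lower level and the others to the upper level:
\begin{align*}
\mathsf{gate}(q,\nu)&=\chi(10^3\norm{q-t\be})\,\chi(\norm\nu),\\
E(q,u,\nu,s)&=\omega(u)\,s\Bigl[\sum_i\chi(\ell_i^2/\kappa)\chi(s/\ell_i^2)W_i+c_2\,\chi(s)\,\mathsf{gate}(q,\nu)\,S\Bigr],\\
H_{\rm far}(q,u)&=\omega(u)\sum_i\bigl(1-\chi(\ell_i^2/\kappa)\bigr)W_i,\\
Q(q,u,\nu,w)&=\max_{s\in\R}\bigl\{ws-\tfrac12s^2-\kappa rE(q,u,\nu,s)\bigr\}.
\end{align*}
The instance is
\begin{align*}
F=f&=\kappa r^2\bigl[\Pi(X)-H_{\rm far}\bigr]-rw,\\
g&=\frac{r^2}{\kappa}\Bigl[\tfrac12q^\top\Lambda q+\Gamma(X_0,\bb^\top q)+\tfrac12\norm u^2-\langle X_1,u\rangle+\tfrac12\norm\nu^2+Q\Bigr],\\
G&=g+\sigma\langle\zeta,r\nu\rangle,
\end{align*}
where $\zeta$ is uniform over the signed coordinate vectors of $\R^{4N^2}$.

\begin{lemma}[Regularity]\label{lem:reg}
The instance is $C^\infty$. It satisfies Assumptions~\ref{a1}--\ref{a4} with modulus $1/(2\kappa)$ and with a numerical $C_0\ge1$ in place of the unit Lipschitz and gap bounds. Moreover,
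\begin{equation}\label{eq:Phi}
\Phi(x)=\kappa r^2\bigl[\Pi(X)-\omega(X_1)H(t^*(X_0),X_1)\bigr],
\end{equation}
where $0\le(t^*)'\le1$, and $t^*(X_0)=X_0$ for $|X_0|\le3P$.
\end{lemma}

\subsubsection{Bounding the Progress}

A vector $u$ \emph{hits} link $i$ if $\norm u\le2R$ and $|u_i|\ge1/2$. We apply the same word to $y$ through its block $u$, and to $x$ through $X_1$. We call $y$ \emph{open} if $\norm{q-t\be}\le2\cdot10^{-3}$ and $\norm\nu\le2$. The gate vanishes near every point that is not open.

\begin{lemma}[Stationary points]\label{lem:stat}
If $\norm{\nabla\Phi(x)}\le c_3\delta/2$, then $x$ hits link $2P$.
\end{lemma}

\begin{lemma}[Many open iterates]\label{lem:open}
Run an SGD-tracking method with at most $N$ samples. With probability at least $7/8$ the following implication holds: if the output hits link $2P$, then there are at least $P/6$ open iterates whose clocks lie in $[P,2P]$ and are pairwise at least $1$ apart.
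\end{lemma}

\begin{lemma}[Price of a link]\label{lem:price}
Suppose that no two samples lie on the same coordinate axis. Let $y_k$ and $y_{k'}$, $k<k'$, be open iterates with no restart between them, whose clocks lie in $[0,2P]$ and differ by at least $1$. Then
\[
\sum_{l=k}^{k'-1}|\alpha_l|\ge\frac{\kappa}{d^4},\qquad\sum_{l=k}^{k'-1}B_l\ge\frac{\sigma^2\kappa^6}{16d^8\delta^2}.
\]
\end{lemma}

\subsubsection{Complexity of SGD Tracking}

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
There are numerical $c,C>0$ with the following property. Let $\sigma\ge0$, $0<\epsilon\le c$ and $\kappa\ge C\log^4(\kappa/\epsilon)$. Consider an SGD-tracking method with $\sum_kB_k\le N<\infty$ and $\sum_k|\alpha_k|\le A\le\infty$. If it returns an $\epsilon$-stationary point with probability at least $1/2$ on every instance, of every dimension, that satisfies Assumptions~\ref{a1}--\ref{a4}, then
\[
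N\ge\frac{c\,\sigma^2\kappa^9}{\epsilon^2\log^8(\kappa/\epsilon)}\qquad\text{and}\qquad A\ge\frac{c\,\kappa^4}{\epsilon\log^4(\kappa/\epsilon)} .
\]
\end{theorem}
\end{tcolorbox}

\begin{remark}
For step sizes in the usual stable range $|\alpha_k|\le2$, the second bound gives $N=\tilde\Omega(\kappa^4\epsilon^{-1})$. By Theorem~\ref{thm:upper} and Markov's inequality, the complexity of these methods is therefore $\tilde\Theta(\kappa^4\epsilon^{-1}+\sigma^2\kappa^9\epsilon^{-2})$, and SSAID attains it at every noise level. The exponent nine of stocBiO and AmIGO is tight as well. The range of the theorem includes $\epsilon=\kappa^{-a}$ for every fixed $a>0$ and large $\kappa$. So at $\sigma=1$ no such method has a bound $\cO(\kappa^p\epsilon^{-2}+\mathrm{poly}(\kappa)\epsilon^{-p'})$ with $p<9$ and $p'<2$.
\end{remark}

\subsection{Passing the Barrier}

Reusing samples is known to give faster rates \cite{ying}. To show that Theorem~\ref{thm:lower} reflects the SGD step and not the use of fresh samples, we combine three known devices: implicit gradient transport \cite{arnold}, normalized momentum \cite{cm}, and a Hessian-vector correction \cite{tran}. Let $z_k=(x_k,y_k)$, read $0/\norm0$ as $0$, and use a fresh sample in each of the six calls:
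\begin{equation}\label{eq:alg2}
\begin{aligned}
x_{k+1}&=x_k-\beta\,p_k/\norm{p_k},\qquad y_{k+1}=y_k-2\kappa\beta\,m_k/\norm{m_k},\\
m_{k+1}&=(1-\gamma)m_k+\gamma\nabla_yG\bigl(x_k+\tfrac{x_{k+1}-x_k}{\gamma},y_k\bigr)+\nabla^2_{yy}G(z_k)(y_{k+1}-y_k),\\
v_{k+1}&=v_k-\eta\bigl(\nabla^2_{yy}G(z_k)v_k-\nabla_yF(z_k)\bigr),\\
p_{k+1}&=(1-\lambda)p_k+\lambda\bigl(\nabla_xF(z_k)-\nabla^2_{xy}G(z_k)v_k\bigr).
\end{aligned}
\end{equation}
To initialize, replace $y_0$ by the result of $\lceil4\kappa^4\log\kappa\rceil$ SGD steps of size $\kappa^{-3}$ at $x_0$. Let $m_0$ be the mean of $\lceil1/\gamma\rceil$ samples of $\nabla_yG(z_0)$, and let $v_0=0$, $p_0=0$.

\begin{theorem}\label{thm:beyond}
Suppose Assumptions~\ref{a1}--\ref{a4} hold and $\sigma,\epsilon\le1$. Choose
\[
\gamma=\frac{\epsilon}{\kappa^6},\quad\eta=\frac{\epsilon}{2\kappa^2},\quad\lambda=\frac\eta\kappa,\quad\beta=\min\Bigl\{\frac{\epsilon^{3/2}}{\kappa^6},\gamma^{5/4}\Bigr\},\quad K=\Bigl\lceil\frac1{\beta\sqrt\epsilon}\Bigr\rceil .
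\]
Then \eqref{eq:alg2} satisfies $K^{-1}\sum_{k<K}\EE\norm{\nabla\Phi(x_k)}\le C\sqrt\epsilon$. Hence $\cO(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$ oracle calls give an $\epsilon$-stationary point with probability at least $3/4$.
\end{theorem}

\section{Conclusion}

Stochastic AID with a lower-level SGD tracker has condition-number exponent nine, and its simplest single-loop form attains this exponent. In the worst case, inner loops, batches, schedules, exact linear solves and better upper-level optimizers can save at most logarithmic factors in the noise term. A polynomial gain requires a different update of $y$.

\textbf{Future Research Directions.} (1) Theorem~\ref{thm:lower} loses logarithmic factors and does not cover accuracies exponentially small in $\kappa^{1/4}$. (2) The hard instance has high dimension, and smaller exponents may hold in low dimension.

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:rec}}

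We have $\norm{\nabla f}\le1$, $\norm{\nabla^2g}\le1$ and $\norm{[\nabla^2_{yy}g]^{-1}}\le\kappa$. These give the bounds on $\tv$ and $\nabla\Phi$, and $\norm{\nabla y^*}\le\kappa$. For \eqref{eq:res}, subtract $\nabla^2_{yy}g(z')\tv(z')-\nabla_yf(z')=0$ and use Assumption~\ref{a2}. Inequality \eqref{eq:hlip} follows from the same assumption.

Multiplying the residual in \eqref{eq:res} by $[\nabla^2_{yy}g(z)]^{-1}$ shows that $\tv$ is $2\kappa^2$-Lipschitz. The map $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz, which gives the constants for $v^*$ and $\nabla\Phi$. Finally $\norm{\hv_k}\le(1-\eta/\kappa)\norm{\hv_{k-1}}+\eta$, so $\norm{\hv_k}\le\kappa$ by induction.

The first claim of Lemma~\ref{lem:rec} is convexity of the square. Summing it over $k$ gives the second. \qed

\section{Proof of Lemma~\ref{lem:bias}}

The map $y\mapsto y-\alpha\nabla_yg(x,y)$ is a $(1-\gamma)$-contraction with fixed point $y^*(x)$. Note that $\beta/\gamma=c_\beta/\kappa^3$.

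\emph{The first $k_0$ steps.} By Lemma~\ref{lem:basic}, $y^*(x_k)$ moves by at most $2\kappa^2\beta\le2\gamma/\kappa$ per step. So $a_k=\norm{\hy_{k-1}-y^*(x_{k-1})}$, with $x_{-1}=x_0$, satisfies the hypothesis of Lemma~\ref{lem:rec} with $b_k=2/\kappa$ and $s=\alpha\sigma$. Unrolling gives $\EE a_{k_0}^2\le e^{-\kappa}\kappa^2+4\kappa^{-2}+\kappa\alpha\sigma^2$. Hence
\begin{equation}\label{eq:burn}
\EE\norm{\hy_{k_0-1}-y^*(x_{k_0})}^2\le C(\kappa^{-2}+\kappa\alpha\sigma^2).
\end{equation}

\emph{Three recursions.} Let $\bar x_{k_0}=x_{k_0}$ and $\bar x_{k+1}=(1-\gamma)\bar x_k+\gamma x_k$. Define
\[
e^x_k=x_k-\bar x_k,\qquad e^y_k=\hy_{k-1}-y^*(\bar x_k),\qquad e^v_k=\hv_{k-1}-v^*(\bar x_k).
\]
The point $\bar x_{k+1}$ is determined before the samples of iteration $k$ are drawn. Also $\norm{\bar x_{k+1}-\bar x_k}=\gamma\norm{e^x_k}$, $\norm{x_k-\bar x_{k+1}}\le\norm{e^x_k}$, and
\begin{equation}\label{eq:dist}
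\norm{(x_k,\hy_k)-(\bar x_{k+1},y^*(\bar x_{k+1}))}\le\norm{e^x_k}+\norm{e^y_{k+1}}.
\end{equation}
In each item below we condition on everything that precedes the relevant update.
\begin{itemize}
\item $e^x_{k+1}=(1-\gamma)e^x_k-\beta\widehat\nabla\Phi(x_k)$. Its mean has norm at most $(1-\gamma)\norm{e^x_k}+\gamma c_\beta\kappa^{-3}\norm{h_k}$, and its variance is at most $2\beta^2\kappa^2\sigma^2$.
\item Replacing $x_k$ by $\bar x_{k+1}$ in the $y$-update changes its mean by at most $\alpha\norm{e^x_k}$, and the target moves by at most $\kappa\gamma\norm{e^x_k}$. So the mean of $e^y_{k+1}$ has norm at most $(1-\gamma)\norm{e^y_k}+2\gamma\kappa\norm{e^x_k}$. Its variance is at most $\alpha^2\sigma^2$.
\item With derivatives at $(x_k,\hy_k)$ and $\bar v=v^*(\bar x_{k+1})$, the mean of $e^v_{k+1}$ is
\[
(I-\alpha\nabla^2_{yy}g)(\hv_{k-1}-\bar v)-\alpha(\nabla^2_{yy}g\,\bar v-\nabla_yf).
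\]
By Lemma~\ref{lem:basic} and \eqref{eq:dist}, its norm is at most $(1-\gamma)\norm{e^v_k}+\gamma(6\kappa^3\norm{e^x_k}+2\kappa^2\norm{e^y_{k+1}})$. The variance is at most $2\alpha^2\kappa^2\sigma^2$.
\end{itemize}
Let $\Sigma_x=\sum_{k=k_0}^K\EE\norm{e^x_k}^2$, and define $\Sigma_y,\Sigma_v$ likewise. Apply Lemma~\ref{lem:rec} three times, using $e^x_{k_0}=0$, \eqref{eq:burn}, $\norm{e^v_{k_0}}\le2\kappa$ and $K\ge1/\gamma$:
\begin{align*}
\kappa^6\Sigma_x&\le c_\beta^2\textstyle\sum_{k=k_0}^{K-1}\EE\norm{h_k}^2+2K\kappa\alpha\sigma^2,\\
\kappa^4\Sigma_y&\le4\kappa^6\Sigma_x+C\kappa^3/\alpha+CK\kappa^5\alpha\sigma^2,\\
\Sigma_v&\le72\kappa^6\Sigma_x+8\kappa^4\Sigma_y+4\kappa^3/\alpha+2K\kappa^3\alpha\sigma^2 .
\end{align*}
Comparing both $h_k$ and $\nabla\Phi(x_k)$ with $\nabla\Phi(\bar x_{k+1})$, we get from \eqref{eq:hlip} and \eqref{eq:dist} that
\[
\norm{h_k-\nabla\Phi(x_k)}\le10\kappa^3\norm{e^x_k}+2\kappa\norm{e^y_{k+1}}+\norm{e^v_{k+1}}.
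\]
Square, sum, and substitute the three bounds. \qed

\section{Proof of Theorem~\ref{thm:upper}}

The iterates with $k<k_0$ contribute at most $4\kappa^2k_0\le8\kappa^4/\alpha$ to the sum. This settles the case $K\le k_0$. These steps raise $\Phi$ by at most $4\kappa^2\beta k_0\le8c_\beta$, so $\Phi(x_{k_0})-\inf\Phi\le2$. Smoothness gives
\[
\EE\Phi(x_{k+1})\le\EE\Phi(x_k)-\beta\EE\langle\nabla\Phi(x_k),h_k\rangle+4\kappa^3\beta^2\bigl(\EE\norm{h_k}^2+2\kappa^2\sigma^2\bigr).
\]
Use $2\langle a,b\rangle=\norm a^2+\norm b^2-\norm{a-b}^2$ and $4\kappa^3\beta\le1/4$. Summing over $k_0\le k<K$,
\[
\sum\EE\norm{\nabla\Phi(x_k)}^2+\frac12\sum\EE\norm{h_k}^2\le\frac4\beta+\sum\EE\norm{h_k-\nabla\Phi(x_k)}^2+16K\kappa^5\beta\sigma^2 .
\]
Insert Lemma~\ref{lem:bias} and fix $c_\beta$ with $Cc_\beta^2\le1/2$. This proves the inequality. The stated $\alpha$ makes its right side $\cO(\kappa^4/K+\sigma\kappa^{9/2}/\sqrt K)$, and each iteration uses five oracle calls. \qed

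\section{Proof of Lemma~\ref{lem:delay}}

Let $l_j=\prod_{k\ne j}k^4/(k^4-j^4)$ be the value at $0$ of the $j$th Lagrange basis polynomial for the nodes $1^4,\dots,d^4$. Then $\sum_jl_j=1$, and $\sum_jl_jj^{4p}=0$ for $1\le p\le d-1$. Moreover,
\[
|l_j|=\prod_{k\ne j}\frac{k^2}{|k^2-j^2|}\prod_{k\ne j}\frac{k^2}{k^2+j^2}\le\frac{2(d!)^2}{(d-j)!\,(d+j)!}\,2^{-(j-1)}\le4\cdot2^{-j}.
\]
Take $\bb_j=j^2|l_j|^{1/2}$ and $\bc_j=\operatorname{sign}(l_j)\bb_j$. The identities follow, and both squared norms are at most $4\sum_{j\ge1}j^42^{-j}=600$. \qed

\section{Proof of Lemma~\ref{lem:reg}}

\emph{Step 1: derivatives of $E$.} We claim that
\begin{equation}\label{eq:Ebounds}
\norm{\nabla^3E}\le C,\qquad\norm{\nabla^2E}\le C\kappa,\qquad\norm{\nabla_qE}\le C\kappa .
\end{equation}
Near any point, $S$ involves at most five links. So $s\chi(s)\,\mathsf{gate}\cdot S$ and its first three derivatives are bounded by $C$, independently of the dimensions.

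Let $T_i=s\chi(s/\ell_i^2)\chi(\ell_i^2/\kappa)W_i$. We have $|\ell^{(j)}|\le C\ell^{1-3j}$ for $j\le3$. The derivatives of $\psi$ and $\chi$ have compact support, and those of $\theta(\pm(t-i))$ vanish unless $\ell_i\le2$. The chain rule therefore gives, for $j+k+l\le3$,
\[
|\partial_t^j\partial_{u_i}^k\partial_s^lT_i|\le C\ell_i^{\,2-3j-k-2l}.
\]
Only the indices in $\mathcal N=\{i:\ell_i^2\le2\kappa\}$ contribute. Uniformly in $t$,
\[
|\mathcal N|\le C\kappa^{3/2},\qquad\sum_{i}\ell_i^{-4}\le C,\qquad\sum_{i\in\mathcal N}\ell_i^{-1}\le C\kappa,\qquad\sum_i\ell_i^{-2}\le CP^{1/3}.
\]
The $p$th derivative of $\sum_iT_i$ along a unit vector $(\dot t,\dot u,\dot s)$ is at most
\[
C\sum_{k=0}^p\sum_{i\in\mathcal N}\ell_i^{\,2-2p+k}|\dot u_i|^k .
\]
Use Cauchy--Schwarz for $k=1$, and $\sum_i|\dot u_i|^k\le1$ for $k\ge2$. The result is at most $C$ for $p=3$, at most $C\kappa$ for $p=2$, and at most $C\kappa^{5/2}\le CP$ for $p\le1$. Also $|\partial_t\sum_iT_i|\le C\sum_{\mathcal N}\ell_i^{-1}\le C\kappa$. The derivatives of $\omega$ are at most $C/R$, so the product rule adds at most $CP/R$. Since $\norm\bc\le25$, \eqref{eq:Ebounds} follows.

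\emph{Step 2: the lower level.} Write $\rho=(q,u,\nu)$. By \eqref{eq:Ebounds}, $\kappa r\norm{\nabla^2E}\le C\delta$, which is small. So the maximizer $s=s(\rho,w)$ in $Q$ is the unique solution of $w=s+\kappa r\,\partial_sE(\rho,s)$. It is smooth, and
\begin{equation}\label{eq:gradQ}
\nabla Q=\bigl(-\kappa r\nabla_\rho E(\rho,s),\ s\bigr).
\end{equation}
Let $e_w$ be the unit vector of the coordinate $w$. Differentiating the equation for $s$ gives $\norm{\nabla s-e_w}\le C\delta$ and $\norm{\nabla^2s}\le C\kappa r$. Differentiating \eqref{eq:gradQ} then gives
\[
\norm{\nabla^2Q-e_we_w^\top}\le C\delta,\qquad\norm{\nabla^3Q}\le C\kappa r .
\]
Since $\Lambda\succeq I$ and $\Gamma$ is convex in $p$, $g$ is $1/(2\kappa)$-strongly convex in $y$.

Now return to the variables $(x,y)$. The second and third derivatives of $r^2Q/\kappa$ are $\nabla^2Q/\kappa$ and $\nabla^3Q/(\kappa r)$, both bounded. The quadratic terms have bounded Hessian because $d^4\le\kappa$. The remaining term is $(rR)^2\Gamma_0(\mathcal L(x,y)/(rR))$ for a linear map $\mathcal L$ of norm at most $25$. Its second and third derivatives are bounded because $rR\ge1$. The noise term is linear, with mean zero and gradient of norm $\sigma$.

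\emph{Step 3: the upper level.} Apart from the factor $\omega$, the $i$th summand of $H_{\rm far}$ vanishes unless $\ell_i^2\ge\kappa$, and its derivative $\partial_t^j\partial_{u_i}^k$ is at most $C\ell_i^{-3j-k}$. As in Step 1, $\norm{\nabla H_{\rm far}}\le CP^{1/3}$. With sums and maximum over $\ell_i^2\ge\kappa$,
\[
\norm{\nabla^2H_{\rm far}}\le C\Bigl(\sum\ell_i^{-6}+\bigl(\sum\ell_i^{-8}\bigr)^{1/2}+\max\ell_i^{-2}+P/R\Bigr)\le C/\kappa .
\]
Hence $\norm{\nabla_yf}\le1+C\kappa rP^{1/3}\le C$ and $\norm{\nabla^2_{yy}f}\le C$. Also $\norm{\nabla_xf}\le C\delta$, $\norm{\nabla^2_{xx}f}\le C\kappa^3/P\le C$ and $\nabla^2_{xy}f=0$.

\emph{Step 4: the solution.} By \eqref{eq:gradQ}, stationarity in $w$ forces $s=0$. As $E(\cdot,0)\equiv0$, the minimizer has
\[
u=X_1,\qquad\nu=0,\qquad q=t^*\be,\qquad w=\kappa r\,\partial_sE(q,u,0,0),
\]
where $t^*$ is the unique solution of $t^*=-\partial_p\Gamma(X_0,t^*\bb^\top\be)$. Its clock is $t^*$, since $\bc^\top\be=1$. The properties of $t^*$ follow from \eqref{eq:Gamma}, implicit differentiation and $0<\bb^\top\be\le625\le R/(3P)$. The gate equals one at this point, so $\partial_sE+H_{\rm far}=\omega H$ there. This is \eqref{eq:Phi}.

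Finally, $\Pi$ is minimal at $0$ and $|H|\le CP$, so the gap is at most $C\kappa r^2P\le C$. Also $\norm{y^*(0)}\le C\kappa r^2\le1$. \qed

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

Let $\Psi(X)$ be the bracket in \eqref{eq:Phi}. Then $\nabla\Phi(x)=\delta\nabla\Psi(X)$, so $\norm{\nabla\Psi}\le c_3/2$. Write $u=X_1$ and $t=t^*(X_0)$.

We have $|u_i\partial_{u_i}H|\le C$ and $|H|\le CP$, hence $|\langle u,\nabla_u(\omega H)\rangle|\le CP$. If $\norm u\ge R$, the derivative of $\Psi$ along $u/\norm u$ would be at least $c_3/\sqrt2-CP/R>c_3/2$. So $\norm u<R$. Then $\omega=1$ nearby, and $\norm{\nabla_uH}\le2c_3$.

Both $W_i$ and $S$ are nondecreasing in $u_i$, so $0\le\partial_{u_i}W_i\le\partial_{u_i}H$. Direct differentiation gives
\begin{gather*}
\partial_tH=\mathcal D-\sum_i\frac{u_i\,\ell'(t-i)}{\ell_i}\,\partial_{u_i}W_i+c_2\partial_tS,\\
\mathcal D=\sum_i\bigl[\theta'(t-i)\psi(u_i/\ell_i)+\theta'(i-t)\psi(-u_i/\ell_i)\bigr]\ge0 .
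\end{gather*}
The derivative $\partial_{u_i}W_i$ vanishes unless $|u_i|\le2\ell_i$, and $\sum_i\ell'(t-i)^2\le C\sum_i\ell_i^{-4}\le C$. By Cauchy--Schwarz, $|\partial_tH-\mathcal D|\le C(c_3+c_2)$. Combine this with $|\partial_{X_0}\Psi|\le c_3/2$ and fix $c_2$ small enough. We obtain
\begin{equation}\label{eq:balance}
\Bigl|\frac{c_1X_0}{\sqrt{P^2+X_0^2}}-(t^*)'(X_0)\,\mathcal D\Bigr|\le\frac{c_1}2 .
\end{equation}

Suppose that $|u_{2P}|\le1$. By \eqref{eq:balance}, $X_0>-P$. If $X_0\ge P$, then \eqref{eq:balance} forces $\mathcal D>0$. In that case some $j\in\mathcal I$ has $|t-j|<1$ and $|u_j|>1$. Then $U_++U_-\ge1$, and $t<2P$ because $j\ne2P$. If $X_0<P$, then $\theta(P+1-t)=1$. Since $t^*$ is nondecreasing, in both cases
\[
t=X_0\in(-P,2P),\qquad(t^*)'(X_0)=1,\qquad U_++U_-+\theta(P+1-t)\ge1 .
\]
Choose $i\in\mathcal I$ with $|t-i|\le1/2$. If $|u_i|\ge3$, then $|u_i|/\ell_i\ge2$ and $\mathcal D\ge\theta_0=2c_1$, contradicting \eqref{eq:balance}. If $|u_i|<3$, differentiating $V_\pm$ gives $\partial_{u_i}H\ge c_2\theta_0/4>2c_3$, again a contradiction. Hence $|u_{2P}|>1$. \qed

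\section{Proof of Lemma~\ref{lem:open}}

Say that $y$ \emph{exposes} link $i$ if it is open, $|t-i|\le2$, and either $t\le P+2$ or $y$ hits some link $j$ with $|t-j|\le2$. The \emph{$i$-deleted instance} is obtained by replacing $u_i$ by $0$ in $W_i$ and $S$. It obeys the same derivative bounds and does not depend on $J_i$.

\emph{If $y$ neither hits nor exposes $i$, the true and the $i$-deleted instance agree near $\R^m\times\{y\}$.} Indeed, if $\norm u>2R$, then $\omega$ vanishes near $y$. Otherwise $|u_i|<1/2$, so $W_i$ and $\psi(\pm2u_i)$ vanish near $y$. The remaining dependence on $u_i$ is through $V_\pm$. There it is multiplied by the gate, by $\chi(t-i)$, and by $U_++\theta(P+1-t)$ or $U_-$. Since $y$ does not expose $i$, one of these three factors vanishes near $y$. This holds for all $s$ at once, so the two functions $Q$ agree near $y$ as well.

Run the method on the true instance and on every deleted instance, with the same seed and sample sequence and with at most $N$ samples. The $i$-deleted run is independent of $J_i$. It produces at most $N+1$ distinct lower iterates and one output. A vector of norm at most $2R$ has at most $16R^2$ coordinates of magnitude $1/2$ or more. So this run hits $i$ with probability at most $16R^2(N+2)/D$. By the choice of $D$, with probability at least $7/8$ no $i$-deleted run hits its own link $i$. Assume this event.

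By induction on $k$, as long as the true iterates $y_0,\dots,y_k$ have not exposed $i$, the two runs have the same information. Their next iterate, or their output, is then the same and does not hit $i$. Thus \emph{in the true run, a link can be hit only strictly after it has been exposed.}

If the output hits $2P$, some iterate exposes $2P$ and has clock at least $2P-2$. An iterate with clock $t>P+2$ that exposes a link must hit some $j$ with $|t-j|\le2$. Then an earlier iterate exposes $j$, and its clock is within $4$ of $t$. Repeating this gives a finite sequence of open iterates whose clocks go from at least $2P-2$ to at most $P+2$ in jumps of at most $4$. Every interval $[P+5l,P+5l+4]\subset[P+2,2P-2]$ with $l\in\mathbb Z$ contains one of these clocks. There are at least $P/6$ such intervals. \qed

\section{Proof of Lemma~\ref{lem:price}}

Put $a_l=\alpha_l/\kappa$ and $\tau=d^{-4}$. Subscripts on $q,t,\nu$ now denote time.

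\emph{Total step size.} Let $\tilde q_l=q_l-t_k\be$. By \eqref{eq:sgd}, \eqref{eq:gradQ} and $\Lambda\be=\bb$,
\[
\tilde q_{l+1}=(I-a_l\Lambda)\tilde q_l-a_l(t_k+\partial_p\Gamma)\,\bb+a_l\kappa r\nabla_qE .
\]
Whatever $x_l$ is, \eqref{eq:Gamma} and \eqref{eq:Ebounds} give $|t_k+\partial_p\Gamma|\le CP^3\le Ce^{3d}$ and $\kappa r\norm{\nabla_qE}\le C\delta$.

Suppose $\sum_{l=k}^{k'-1}|a_l|\le\tau$. Any product $M$ of factors $I-a_l\Lambda$ with distinct indices in this range is a polynomial in $\Lambda$ whose $j$th coefficient has magnitude at most $\tau^j/j!$. Since $\tau\norm\Lambda=1$, Lemma~\ref{lem:delay} yields
\[
\norm M\le e,\qquad|\bc^\top M\bb|\le625\sum_{j\ge d-1}\frac1{j!}\le\frac{1250}{(d-1)!}.
\]
Unrolling the recursion and using that $y_k$ is open,
\[
|t_{k'}-t_k|=|\bc^\top\tilde q_{k'}|\le25e\cdot2\cdot10^{-3}+\frac{Ce^{3d}}{(d-1)!}+C\delta<1
\]
for small $\delta$. This contradicts the hypothesis. So $\sum|a_l|>\tau$, which is the first claim.

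\emph{Number of samples.} $E$ depends on $\nu$ only through $\chi(\norm\nu)$, with a bounded coefficient. Hence
\[
\nu_{l+1}=(1-a_l\mu_l)\nu_l-\frac{\sigma\kappa^3}{\delta}\frac{a_l}{B_l}\sum_{j}\zeta_{l,j}
\]
for scalars $\mu_l$ with $|\mu_l-1|\le C\kappa r\le1$. Let $k''$ be the largest index with $\sum_{l=k''}^{k'-1}|a_l|>\tau$. Then $k''\ge k$, and for $l\ge k''$,
\[
\prod_{l<l'<k'}(1-a_{l'}\mu_{l'})\ge1-2\tau\ge\tfrac12 .
\]
Each sample has its own coordinate, which is zero until that sample is drawn. Since $y_{k'}$ is open, Cauchy--Schwarz gives
\[
4\ge\norm{\nu_{k'}}^2\ge\frac{\sigma^2\kappa^6}{4\delta^2}\sum_{l=k''}^{k'-1}\frac{a_l^2}{B_l}\ge\frac{\sigma^2\kappa^6\tau^2}{4\delta^2\sum_{l=k''}^{k'-1}B_l}.
\]
This is the second claim. The argument holds on each sample path, so adaptive choices do not affect it. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Divide $F$ and $G$ by the constant $C_0$ of Lemma~\ref{lem:reg}. The result satisfies Assumptions~\ref{a1}--\ref{a4} with parameters $2C_0\kappa$ and $\sigma/C_0$. For $\epsilon=(c_3\delta/(2C_0))^2$, its $\epsilon$-stationary points are exactly the points in the hypothesis of Lemma~\ref{lem:stat}. Step sizes change by the factor $C_0$. The hypotheses of the theorem ensure that $\delta$ is small and $d^4\le\kappa$. It therefore suffices to treat the unscaled instance.

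Draw the $N$ samples in advance. Two of them share an axis with probability at most $\binom N2/(4N^2)\le1/8$. The method succeeds with probability at least $1/2$. So there is an outcome in which it succeeds, the axes are distinct, and the implication of Lemma~\ref{lem:open} holds. By Lemmas~\ref{lem:stat} and~\ref{lem:open}, this run has open iterates at times $k_1<\dots<k_T$, with $T\ge P/6$, whose clocks are $1$-separated in $[P,2P]$.

Put $k_0=0$. For each $j\ge1$, let $k$ be the later of $k_{j-1}$ and the last time before $k_j$ at which the iterate was reset to $y_0$. The point $y_0=0$ is open and has clock $0$. So Lemma~\ref{lem:price} applies to the pair $(k,k_j)$. These $T$ ranges of steps are disjoint. Therefore
\[
A\ge\frac P6\cdot\frac{\kappa}{d^4}\ge\frac{\kappa^4}{6d^4\delta^2},\qquad N\ge\frac P6\cdot\frac{\sigma^2\kappa^6}{16d^8\delta^2}\ge\frac{\sigma^2\kappa^9}{96d^8\delta^4}.
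\]
Since $\delta^2$ is a constant multiple of $\epsilon$ and $d\le C\log(\kappa/\epsilon)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:beyond}}

Write $\operatorname{avg}a_k=K^{-1}\sum_{k<K}\EE a_k$. The parameters satisfy $\kappa\beta\le\gamma\le\kappa^{-2}$ and $K\ge\kappa^6\epsilon^{-2}$. As in Lemma~\ref{lem:basic}, $\norm{v_k}\le\kappa$. We use twice the inequality $\langle a,b/\norm b\rangle\ge\norm a-2\norm{a-b}$.

\emph{Lower gradient.} Let $R_k=\nabla_yg(z_k)$ and $e_k=m_k-R_k$. Expand $R_{k+1}$ and the extrapolated gradient at $z_k$. The linear terms cancel, leaving $e_{k+1}=(1-\gamma)e_k+n_k+b_k$. Here $n_k$ is a martingale difference of variance at most $\gamma^2+4\kappa^2\beta^2\le5\gamma^2$, and $\norm{b_k}\le C(\beta^2/\gamma+\kappa^2\beta^2)\le C\beta^2/\gamma$. Since $\EE\norm{e_0}^2\le\gamma$, unrolling gives
\[
\EE\norm{e_k}\le C(\sqrt\gamma+\beta^2/\gamma^2)\le C\sqrt\gamma=C\sqrt\epsilon/\kappa^3 .
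\]

\emph{Lower variable.} Let $\mathcal G(x,y)=g(x,y)-g(x,y^*(x))\ge0$. Then $\norm{\nabla_x\mathcal G}\le\norm{y-y^*(x)}\le\kappa\norm{\nabla_yg}$. Moving first $x$ and then $y$,
\[
\mathcal G(z_{k+1})-\mathcal G(z_k)\le\kappa\beta\norm{R_k}-2\kappa\beta\bigl(\norm{R_k}-2\norm{e_k}\bigr)+5\kappa^2\beta^2 .
\]
By Lemma~\ref{lem:rec}, the initial SGD run gives $\EE\norm{y_0-y^*(x_0)}^2\le2\kappa^{-2}$, so $\EE\mathcal G(z_0)\le\kappa^{-2}$. Telescoping yields $\operatorname{avg}\norm{R_k}\le C\sqrt\epsilon/\kappa^3$. Hence $\operatorname{avg}\norm{y_k-y^*(x_k)}\le C\sqrt\epsilon/\kappa^2$.

\emph{Linear system.} Let $\hat M$ and $\hat b$ be the samples of $M=\nabla^2_{yy}g(z_k)$ and $\nabla_yf(z_k)$ in the $v$-update. Put $\tv_k=\tv(z_k)$ and $a=v_k-\tv_k$, and let $\EE_k$ condition on the past. Since $\hat M^2\preceq\hat M$, we have $\EE_k\norm{\hat Ma}^2\le a^\top Ma$ and $\EE_k\norm{\hat M\tv_k-\hat b}^2\le2\tv_k^\top M\tv_k+2\le4\kappa$. Thus
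\[
\EE_k\norm{v_{k+1}-\tv_k}^2\le\norm a^2-2\eta(1-\eta)a^\top Ma+8\kappa\eta^2\le(1-\lambda)\norm a^2+8\kappa\eta^2 .
\]
Also $\norm{\tv_{k+1}-\tv_k}\le6\kappa^3\beta$. Young's inequality with parameter $\lambda/2$ and summation give
\[
\operatorname{avg}\norm{v_k-\tv_k}^2\le C\Bigl(\frac{\kappa^2}{\lambda K}+\kappa^2\eta+\frac{\kappa^6\beta^2}{\lambda^2}\Bigr)\le C\epsilon .
\]

\emph{Upper variable.} The estimate entering $p_{k+1}$ has variance at most $2\kappa^2$. By Lemma~\ref{lem:basic}, its bias is at most $\norm{v_k-\tv_k}+4\kappa^2\norm{y_k-y^*(x_k)}$, which averages to at most $C\sqrt\epsilon$. The target $\nabla\Phi(x_k)$ moves by at most $8\kappa^3\beta$ per step. Unrolling the moving average,
\[
\operatorname{avg}\norm{p_k-\nabla\Phi(x_k)}\le C\Bigl(\frac{\kappa}{\lambda K}+\kappa\sqrt\lambda+\frac{\kappa^3\beta}{\lambda}+\sqrt\epsilon\Bigr)\le C\sqrt\epsilon .
\]
Finally,
\[
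\Phi(x_{k+1})\le\Phi(x_k)-\beta\norm{\nabla\Phi(x_k)}+2\beta\norm{p_k-\nabla\Phi(x_k)}+4\kappa^3\beta^2 ,
\]
and telescoping gives $\operatorname{avg}\norm{\nabla\Phi(x_k)}\le C\sqrt\epsilon$. The initialization costs $\cO(K)$ calls. The last claim follows by shrinking $\epsilon$ by a constant factor and applying Markov's inequality to a uniformly chosen iterate. \qed

\section{Discussion of Related Work}

Table~\ref{tab} compares the bounds for $\sigma=1$. The first four rows are as reported in \cite{zhou}, and all of those methods are SGD-tracking.

\begin{table}[h]
\centering
\caption{Oracle complexity of reaching $\norm{\nabla\Phi}^2\le\epsilon$ in problem \eqref{eq:prob}.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Type}&\textbf{Algorithm}&\textbf{Complexity}\\
\midrule
Multi-loop&BSA \cite{gw}&$\tilde\cO(\kappa^9\epsilon^{-3})$\\
Two-timescale&TTSA \cite{hong}&$\tilde\cO(\kappa^{16}\epsilon^{-5/2})$\\
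Multi-loop&stocBiO \cite{ji21}, AmIGO \cite{arbel}&$\tilde\cO(\kappa^9\epsilon^{-2})$\\
Single-loop&SSAID \cite{zhou}&$\cO(\kappa^{14}\epsilon^{-2})$\\
\midrule
Single-loop&SSAID (Theorem~\ref{thm:upper})&$\cO(\kappa^9\epsilon^{-2})$\\
Any loops&Every SGD-tracking method (Theorem~\ref{thm:lower})&$\tilde\Omega(\kappa^9\epsilon^{-2})$\\
Single-loop&Method \eqref{eq:alg2} (Theorem~\ref{thm:beyond})&$\cO(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
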